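# A SHORT PROOF OF BOISSARD'S CHARACTERISATION OF INFIMA AND EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Boissard's characterisation of the infima of a vector optimisation problem. As in the original theorem, the ordering cone $C$ is pointed and polyhedral with non-empty interior, and the criterion is $C$-convexlike. Both implications are read off from one convex cone in a Euclidean space. The accompanying multiplier rule and the characterisation of efficient points follow directly.

## 1. Introduction

In convex vector optimisation, non-negative weighted sums describe the weakly efficient points, but an exact description of the efficient points requires more. Such descriptions are given by Ben-Israel, Ben-Tal and Charnes [1], by Zlobec [7], who uses a restricted Lagrangian, and by Che, Kim, Kojima and Ryan [4], who use finite sequences of weighted sums. Boissard [3, Theorem 4] obtained a criterion of Zlobec's type for convexlike maps in infinite dimensions, which covers infima that need not be attained. That theorem is the subject of this note.

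The setting is the one of [3]. Let $X$ be a real topological vector space and $Y$ a real locally convex space, ordered by a pointed polyhedral cone $C$ with non-empty interior. Given $E\subset X$ and a map $F:X\to Y$ which is $C$-convexlike on $E$, we study

$$
(P)\qquad \inf\ \{F(x): x\in E\}.
$$

In [3], sufficiency is proved by a case analysis and a perturbation with a small parameter, with a further argument for the degenerate case. Necessity uses convex hulls in $Y$, an $n$-point form of convexlikeness, Eidelheit's separation theorem and a bipolar computation. We know of no other proof in this generality.

We work instead with the cone $Q$ generated by the positive orthant and the coordinates of the vectors $F(x)-\omega_0$, where $\omega_0$ is the point under test. If $\omega_0$ is not an infimum, then $Q$ contains a coordinate axis, and one subtraction replaces the case analysis and the perturbation. If $\omega_0$ is an infimum, the multiplier is a vector of least norm. The only existence result we use is that a non-empty closed subset of a Euclidean space has a point of least norm.

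The ingredients have precedents. Cones generated by translated outcome sets appear in Benson's definition of proper efficiency [2]. The least norm argument is the classical geometric route to Farkas' lemma; see for instance Kager [6]. The idea of combining a dominating point with a point supplied by the definition of the sets $\Psi_i$ below comes from the proof of [3, Theorem 2]. Our contribution is to carry out the whole argument in the cone $Q$.

Section 2 fixes the notation and introduces $Q$. Section 3 proves the characterisation of infima and deduces the multiplier rule, and Section 4 specialises both to efficient points.

## 2. Definitions and properties

We leave aside the trivial cases $E=\emptyset$ and $Y=\{0\}$. Write

$$
C=\{y\in Y:\ (\forall i\in P)\ \ \lambda_i y\geqslant 0\},
$$

where $P$ is finite and each $\lambda_i$ is a non-zero continuous linear form. Vectors of $\mathbb R^P$ are compared coordinatewise, and $(e_i)_{i\in P}$ is the standard basis.

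**Definition 1.** The map $F$ is *$C$-convexlike* on $E$ if, whenever $x,y\in E$ and $\alpha\in[0,1]$, some $z\in E$ satisfies
$$\alpha F(x)+(1-\alpha)F(y)-F(z)\in C.$$

**Definition 2.** For $B\subset Y$, let $\operatorname{Min}(B)$ be the set of $b\in B$ such that no $y\in B$ satisfies $b-y\in C\setminus\{0\}$. A point $x^*\in E$ is *efficient* if $F(x^*)\in\operatorname{Min}(F(E))$.

**Definition 3** ([5], [3]). The *upper closure* $cl_+B$ consists of the $b\in Y$ with the following property: whenever $\omega-b\in C\setminus\{0\}$, some $y\in B$ satisfies $\omega-y\in C\setminus\{0\}$. The *infima* of $(P)$ are the elements of $\operatorname{Min}(cl_+F(E))$.

Taking $y=b$ shows that $B\subset cl_+B$. From now on we fix $\omega_0\in cl_+F(E)$ and define $g:E\to\mathbb R^P$ by

$$
g_i(x)=\lambda_i(F(x)-\omega_0),\qquad i\in P.
$$

The first proposition is [3, Theorem 1] written in coordinates.

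**Proposition 1.** *The point $\omega_0$ fails to be an infimum if and only if some $x\in E$ satisfies $g(x)\leqslant0$ and $g(x)\neq0$.*

PROOF: Since $C$ is pointed, the condition on $x$ says that $\omega_0-F(x)\in C\setminus\{0\}$. If it holds, then $\omega_0$ is not an infimum, because $F(x)\in cl_+F(E)$. Conversely, if $\omega_0-b\in C\setminus\{0\}$ for some $b\in cl_+F(E)$, then Definition 3 with $\omega=\omega_0$ provides such an $x$. ∎

We now set

$$
Q=\{u\in\mathbb R^P:\ u\geqslant t\,g(x)\ \text{ for some } t\geqslant0 \text{ and } x\in E\}.
$$

**Proposition 2.** *The set $Q$ is a convex cone containing every non-negative vector.*

PROOF: The choice $t=0$ gives the non-negative vectors, and $Q$ is clearly stable under multiplication by non-negative scalars. Let $u\geqslant s\,g(x)$ and $v\geqslant t\,g(y)$ with $s,t\geqslant0$. If $s=t=0$, then $u+v\geqslant0$. Otherwise Definition 1 with $\alpha=s/(s+t)$ gives $z\in E$ such that
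$$(s+t)\,g(z)\leqslant s\,g(x)+t\,g(y)\leqslant u+v.$$
Thus $u+v\in Q$. ∎

## 3. Characterisation of infima

Boissard's criterion involves the following sets.

**Definition 4.** For $i\in P$, let $\Psi_i(\omega_0)$ be the set of forms $\lambda_j$, $j\neq i$, such that

$$
x\in E,\quad g_k(x)\leqslant0\ \text{ for all } k\neq i\quad\Longrightarrow\quad g_j(x)=0 .
$$

Put

$$
J=\Big\{j\in P:\ \lambda_j\notin\bigcup_{i\in P}\Psi_i(\omega_0)\Big\},\qquad
D=\{x\in E:\ g_k(x)=0\ \text{ for all } k\in P\setminus J\},
$$

and $e=\sum_{j\in J}e_j$.

In the notation of [3], $D=\bigcap_{i\in P}\mathcal E(\omega_0,\Psi_i(\omega_0))$. Definition 4 enters the proofs only through two observations.

**(A)** *If $x\in E$ and $g(x)\leqslant 0$, then $x\in D$.* Indeed, such an $x$ satisfies the premise of the implication above for every $i$.

**(B)** *If $j\in J$ and $i\in P\setminus\{j\}$, then $me_i-e_j\in Q$ for some $m\in\mathbb R$.* Indeed, since $\lambda_j\notin\Psi_i(\omega_0)$, some $y\in E$ has $g_k(y)\leqslant0$ for all $k\ne i$ and $g_j(y)<0$. Hence $g(y)\leqslant g_i(y)e_i+g_j(y)e_j$, and we divide by $-g_j(y)$.

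We begin with the statement that yields sufficiency.

**Theorem 1.** *If $\omega_0\in cl_+F(E)$ is not an infimum, then $J\neq\emptyset$ and there is $z\in D$ with $g_j(z)<0$ for all $j\in J$.*

PROOF: By Proposition 1, there are $x\in E$ and $i\in P$ with $g(x)\leqslant0$ and $g_i(x)<0$. By (A), $i\in J$. Since $g(x)\leqslant g_i(x)e_i$, the cone $Q$ contains $-e_i$, and therefore the whole line $\mathbb Re_i$. For every other $j\in J$, (B) gives

$$
-e_j=(me_i-e_j)+(-me_i)\in Q .
$$

Summing over $J$, we get $-e\in Q$, that is, $t\,g(z)\leqslant-e$ for some $z\in E$ and $t\geqslant0$. As $J\neq\emptyset$, we have $t>0$. So $g_j(z)<0$ for all $j\in J$, and $z\in D$ by (A). ∎

The next statement yields necessity.

**Theorem 2.** *If $\omega_0$ is an infimum and $J\neq\emptyset$, then there are numbers $p_j\geqslant0$, $j\in J$, not all zero, such that $\sum_{j\in J}p_jg_j(x)\geqslant0$ for all $x\in D$.*

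PROOF: Let $L$ be the convex cone of those $u\in Q$ which vanish outside $J$. It contains $e_j$ for $j\in J$, and $g(x)$ for $x\in D$.

Every $u\in L$ has $u_j\geqslant0$ for some $j\in J$. Otherwise $u\leqslant0$ and $u\neq0$, so a relation $u\geqslant t\,g(x)$ would force $t>0$, $g(x)\leqslant0$ and $g(x)\neq0$, contrary to Proposition 1. Hence all vectors of $e+L$ have Euclidean norm at least $1$.

Let $p$ be a point of least norm in the closure of $e+L$. Then $p\neq0$, and $p$ vanishes outside $J$. For $u\in L$ and $s>0$, the point $p+su$ lies in the same closure, so

$$
0\leqslant\|p+su\|^2-\|p\|^2=2s\langle p,u\rangle+s^2\|u\|^2 .
$$

Dividing by $s$ and letting $s\to0$ gives $\langle p,u\rangle\geqslant0$. It remains to take $u=e_j$ and $u=g(x)$. ∎

Together, these two statements give Boissard's theorem.

**Theorem 3** ([3, Theorem 4]). *Let $C$ be a pointed polyhedral cone with non-empty interior, and let $F$ be $C$-convexlike on $E$. A point $\omega_0\in cl_+F(E)$ is an infimum if and only if one of the following holds.*

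1. *$J=\emptyset$, that is, $\bigcup_{i\in P}\Psi_i(\omega_0)=\{\lambda_i:i\in P\}$.*
2. *Some non-zero $\lambda\in co\{\lambda_j:j\in J\}$ satisfies*
$$
(\forall x\in D)\qquad \lambda(F(x)-\omega_0)\geqslant0 .
$$

PROOF: If $\omega_0$ is not an infimum, Theorem 1 excludes Condition 1, and its point $z$ violates Condition 2 for every $\lambda\in co\{\lambda_j:j\in J\}$.

If $\omega_0$ is an infimum and $J\neq\emptyset$, scale the weights of Theorem 2 to have sum $1$ and put $\lambda=\sum_{j\in J}p_j\lambda_j$. The required inequality holds. Moreover $\lambda\neq0$, because each $\lambda_j$, being non-zero and non-negative on $C$, is positive on $\operatorname{int}C$. ∎

**Remark.** The weights constructed in Theorem 2 are in fact all positive. Choose $j$ with $p_j>0$, and let $i\in J\setminus\{j\}$. The vector $me_i-e_j$ of (B) lies in $L$, so $mp_i\geqslant p_j>0$ and $p_i\neq0$.

We turn to the multiplier rule. Let $K$ be a convex cone in a real topological vector space $Z$, with positive dual cone $K^*$. Let $G:X\to Z$ and $S\subset X$, and suppose that

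$$
E=\{x\in S:G(x)\in-K\},\qquad (F,G)\ \text{is } (C\times K)\text{-convexlike on } S. \tag{1}
$$

Then $F$ is $C$-convexlike on $E$. Indeed, for $x,y\in E$, the point $z\in S$ given by convexlikeness satisfies $G(z)\in\alpha G(x)+(1-\alpha)G(y)-K\subset-K$.

The next result contains [3, Theorems 5 and 6]. Their inequality is required only at feasible points, so no second separation and no Slater condition is needed.

**Theorem 4.** *Assume (1), and let $\omega_0\in cl_+F(E)$ with $J\neq\emptyset$. Then $\omega_0$ is an infimum if and only if there are a non-zero $\lambda\in co\{\lambda_j:j\in J\}$ and $\mu\in K^*$ such that*

$$
(\forall x\in D)\qquad\lambda(F(x)-\omega_0)+\mu G(x)\geqslant0. \tag{2}
$$

*For any such pair, every $x_0\in E$ with $\omega_0-F(x_0)\in C$ is efficient and satisfies $\mu G(x_0)=0$.*

PROOF: Since $\mu G\leqslant0$ on $E$, (2) implies Condition 2 of Theorem 3. Conversely, Condition 2 is (2) with $\mu=0$.

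For the last assertion, we have $g(x_0)\leqslant0$, so $g(x_0)=0$ by Proposition 1. Thus $x_0\in D$ and $F(x_0)=\omega_0$. The point $x_0$ is efficient because $F(E)\subset cl_+F(E)$. Finally, (2) gives $\mu G(x_0)\geqslant0$, and so $\mu G(x_0)=0$. ∎

## 4. Characterisation of efficient points

Let $x^*\in E$, and form $g$, $J$ and $D$ with $\omega_0=F(x^*)\in cl_+F(E)$. The hypotheses on $C$ and $F$ remain those of Theorem 3. By Definition 2 and Proposition 1, $x^*$ is efficient exactly when $\omega_0$ is an infimum. We therefore recover [3, Corollaries 1–3].

**Corollary 1.** *The point $x^*$ is efficient if and only if either $J=\emptyset$, or $x^*$ minimises $\lambda F$ on $D$ for some non-zero $\lambda\in co\{\lambda_j:j\in J\}$.*

PROOF: Note that $x^*\in D$, and apply Theorem 3. ∎

**Corollary 2.** *Assume (1) and $J\neq\emptyset$. Then $x^*$ is efficient if and only if there are a non-zero $\lambda\in co\{\lambda_j:j\in J\}$ and $\mu\in K^*$ such that $\mu G(x^*)=0$ and*

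$$
(\forall x\in D)\qquad \lambda(F(x)-F(x^*))+\mu(G(x)-G(x^*))\geqslant0 .
$$

PROOF: Apply Theorem 4 with $x_0=x^*$. ∎

## References

[1] A. Ben-Israel, A. Ben-Tal and A. Charnes, 'Necessary and sufficient conditions for a Pareto optimum in convex programming', *Econometrica* **45** (1977), 811–820.

[2] H.P. Benson, 'An improved definition of proper efficiency for vector maximization with respect to cones', *J. Math. Anal. Appl.* **71** (1979), 232–241.

[3] N. Boissard, 'Characterisations of efficient sets in vector optimisation', *Bull. Austral. Math. Soc.* **50** (1994), 43–54.

[4] Y.-K. Che, J. Kim, F. Kojima and C.T. Ryan, '"Near" weighted utilitarian characterizations of Pareto optima', arXiv:2008.10819.

[5] S. Dolecki and C. Malivert, 'General duality in vector optimization', *Optimization* **27** (1993), 97–119.

[6] W. Kager, 'A short simple proof of closedness of convex cones and Farkas' lemma', arXiv:2208.11678.

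[7] S. Zlobec, 'Two characterizations of Pareto minima in convex multicriteria optimization', *Aplikace Matematiky* **29** (1984), 342–349.
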